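# Precedence-Constrained Min Sum Set Cover: Quarter-Power Hardness from Planted Dense Subgraph, Tight for Bounded Local Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Precedence-Constrained Min Sum Set Cover (PCMSSC), we order $m$ sets, subject to precedence constraints, to minimize the total covering time of $n$ items. McClintock, Mestre and Wirth showed that the Planted Dense Subgraph Conjecture rules out approximation factors $O(m^{1/12-\varepsilon})$ and $O(n^{1/6-\varepsilon})$.

We triple both exponents. The same conjecture, at the same parameters, rules out $O(m^{1/4-\varepsilon})$ and $O(n^{1/2-\varepsilon})$. If it also holds for polynomially smaller planted subgraphs, it rules out $O(n^{1-\varepsilon})$, and this exponent is optimal. The reduction rests on an expansion property of cylindrical grids in random graphs.

Our hard instances have constant *local width*: the ancestors of any one set contain no large antichain. For such instances we give a deterministic $O(m^{1/4+\varepsilon})$-approximation. So, under the conjecture, the exponent $1/4$ is exact for bounded local width. We do not prove a matching upper bound for arbitrary precedence graphs.

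**Keywords and phrases** min sum set cover, precedence constraints, planted dense subgraph, hardness of approximation

## 1 Introduction

We strengthen the known lower bounds for Precedence-Constrained Min Sum Set Cover, a problem introduced by McClintock, Mestre and Wirth [11]. We also match the new bounds on a class of precedence graphs that contains the hard instances.

**Problem definition.** An instance consists of an indexed family $\mathcal F$ of $m$ sets, whose union has $n$ items, and an acyclic relation $\prec$ on $\mathcal F$. A solution lists $\mathcal F$ in an order consistent with $\prec$. Each item pays the position of the first set containing it, and we minimize the total payment.

We write $u,v,z$ for members of $\mathcal F$, and $\preceq$ for the reflexive and transitive closure of $\prec$. The *ancestors* of $u$ are $\mathcal P[u]=\{v:v\preceq u\}$, and $\mathcal P[S]=\bigcup_{u\in S}\mathcal P[u]$. The *local width* $\omega$ is the largest size of an antichain contained in a single $\mathcal P[u]$. Forests of out-trees have $\omega=1$.

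### 1.1 Application

The problem was proposed as a model of software testing [11]. Sets are tests, items are faults, and some tests can run only after others. Local width at most $\omega$ means that the prerequisites of each test can be arranged in $\omega$ sequential pipelines. The pipelines may be arbitrarily long, and those of different tests may overlap.

### 1.2 Theoretical context

Without precedence constraints, the greedy algorithm has ratio 4, and improving on that is NP-hard [8]. With them, McClintock et al. [11] obtain ratio $4\sqrt m$. They rule out $O(m^{1/12-\varepsilon})$ and $O(n^{1/6-\varepsilon})$ under the Planted Dense Subgraph Conjecture. These are still the bounds reported by Szyfelbein and Dereniowski [14], who extend them to partial covers and decision trees.

**Key sub-problem definition.** In Max-Density Precedence-Closed Subfamily (MDPCS), we are given a family $\mathcal G$ with precedence constraints and a set $R$ of items. We seek a nonempty $S\subseteq\mathcal G$ with $\mathcal P[S]=S$ that maximizes the *density*, which is the number of items of $R$ covered by $S$, divided by $|S|$.

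▶ **Lemma 1** ([11, Lemma 1]). *Repeatedly scheduling an $\alpha$-approximate MDPCS solution, on the unscheduled sets and uncovered items, gives a $4\alpha$-approximation for PCMSSC.*

The densest family of the form $\mathcal P[u]$ is an $n$-approximation for MDPCS. Indeed, an optimum covers at most $n$ items, and it contains some $\mathcal P[u]$ that covers at least one. Hence PCMSSC has a $4n$-approximation.

### 1.3 Our results

Our main result is Theorem 8. Suppose that, for every $\gamma>0$, it is hard to detect a random subgraph on $\sqrt N$ vertices, of log density $1/2-\gamma$, planted in $G(N,N^{-1/2})$. This is exactly the case of the conjecture used in [11]. Then PCMSSC has no polynomial-time approximation within
$$O(m^{1/4-\varepsilon})\qquad\text{or}\qquad O(n^{1/2-\varepsilon}).$$
More generally, let $\nu=2/c$ for an integer $c\ge4$. The same assumption for $N^\nu$ planted vertices rules out $O(m^{\nu(1-\nu)-\varepsilon})$ and $O(n^{1-\nu-\varepsilon})$, on instances with $n\le m^\nu$. If the assumption holds for all $c$, then the exponent of the $4n$-approximation cannot be improved.

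The hard instances have constant local width. Theorem 2 shows that, for constant local width, all these lower bounds in terms of $m$ are tight. It gives ratio $O(m^{1/4+\varepsilon})$ for any number of items, and ratio $O(m^{\nu(1-\nu)+\varepsilon})$ when $n\le m^\nu$ with $\nu<1/2$. The algorithm needs no conjecture.

Sections 2 and 3 present the algorithm. Section 4 proves the lower bounds and can be read on its own.

## 2 Reduction to a tree of constant height

▶ **Theorem 2.** *For each fixed $\varepsilon\in(0,1)$, a deterministic polynomial-time algorithm approximates PCMSSC, on instances of local width $\omega$, within $O(\omega^{O(1/\varepsilon)}m^{1/4+\varepsilon})$. If $n\le m^\nu$ with $0<\nu<1/2$, its ratio is $O(\omega^{O(1/\varepsilon)}m^{\nu(1-\nu)+\varepsilon})$.*

Removing scheduled sets does not increase the local width. By Lemma 1, it therefore suffices to treat an MDPCS instance $(\mathcal G,R)$ with $|\mathcal G|\le m$ and $|R|\le n$. We replace its precedence graph by a shallow tree with costs on the nodes.

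**Parameters.** Let $L$ be the least power of two that is at least $12/\varepsilon$. Put
$$\delta=1/L,\qquad \xi=m^{\delta^2},\qquad \lambda_i=\delta^{2(L+1-i)}\ \ (0\le i\le L),\qquad J=\sum_{i=1}^L 1/\lambda_i .$$
A *scale* is a power of two in $[1,m]$, and $\ell=1+\lfloor\log_2m\rfloor$ is the number of scales. We assume $\xi\ge64L\ell^4$, since otherwise $m$ is bounded and exhaustive search applies. Constants in $O(\cdot)$ may depend on $\varepsilon$.

**Nearby ancestors.** Let $[v,u]=\{z:v\preceq z\preceq u\}$. Among the ancestors $v$ of $u$ with $|[v,u]|<t$, every chain has fewer than $t$ members. By Dilworth's theorem, there are at most $\omega t$ such ancestors. For a scale $\theta$ and $W\subseteq\mathcal G$, define
$$Q_\theta(u)=\{v\preceq u:|[v,u]|<2\theta\},\qquad d_\theta(v,W)=|\{u\in W:v\in Q_\theta(u)\}|.$$
It follows that
$$\sum_v d_\theta(v,W)\le2\omega\theta|W|. \tag{1}$$

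**Candidate families.** Let $\mathcal W_0$ consist of $\mathcal G$ and its singletons. To obtain $\mathcal W_{j+1}$, add to $\mathcal W_j$ the following family $\Gamma_\mu$, for all $W,W'\in\mathcal W_j$ and all scales $\theta,D,D',\mu$:
$$\begin{aligned}X&=\{v: D\le d_\theta(v,W)<2D,\ \ D'\le d_\theta(v,W')<2D'\},\\ \Gamma_\mu&=\{u\in W:|Q_\theta(u)\cap X|\ge\mu\}.\end{aligned} \tag{2}$$
Since $J$ is constant, $\mathcal W_J$ can be listed in polynomial time.

**Blocks.** A *block* is either the empty family or a family
$$B(W,\tau,\sigma)=\Big\{v: d_\theta(v,W)\ge\frac{\theta|W|}{\tau\sigma}\text{ for some scale }\theta\ge\tau\Big\},$$
where $W\in\mathcal W_J$ is nonempty, $\tau$ is a scale, and $\sigma\in\{1,\dots,m\}$. The *thickening* of a block $B$ is
$$\overline B=\{v:d_\theta(v,B)\ge\theta/(2L)\text{ for some scale }\theta\}.$$
By (1), $|B(W,\tau,\sigma)|\le2\ell\omega\tau\sigma$ and $|\overline B|\le4L\ell\omega|B|$. Thus
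$$|\overline{B(W,\tau,\sigma)}|\le8L\ell^2\omega^2\tau\sigma. \tag{3}$$

**The tree.** The nodes of $\mathcal T$ at depth $i\le L$ are the sequences $(B_1,\dots,B_i)$ of blocks, and a child extends its parent by one block. The root costs 0, and each other such node costs $|\overline{B_i}|$. Every node at depth $L$ has one leaf below it for each $u\in\mathcal G$. That leaf covers the items of $u$ and costs $|\mathcal P[u]\setminus(\overline{B_1}\cup\dots\cup\overline{B_L})|$.

The tree has polynomial size. If the leaves in a rooted subtree carry the family $S$, then the subtree costs at least $|\mathcal P[S]|$. Section 3 proves an approximate converse.

▶ **Lemma 3.** *Let $S_0\subseteq\mathcal G$ be nonempty and let $0<\nu\le1/2$. If $\nu<1/2$, assume that $|S_0|\le m^\nu$. Then some rooted subtree of $\mathcal T$ carries at least $2^{-L-1}|S_0|$ distinct members of $S_0$ and has cost*
$$O\big(\ell^2\omega^{L+3}m^{\nu(1-\nu)+11\delta}\big)\,|\mathcal P[S_0]|.$$

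**Proof of Theorem 2.** Let OPT be an optimal MDPCS solution, covering $M$ items of $R$. Assign each of these items to one set of OPT that contains it. Sets that receive fewer than $M/(2m)$ items account for at most $M/2$ items. Group the other sets into $\ell+1$ dyadic classes, according to the number of items received. This yields a number $g$ and a class $S_0$ whose members each receive at least $g$ items, with $g|S_0|=\Omega(M/\ell)$.

We have $|S_0|\le n$ and $\mathcal P[S_0]\subseteq\mathrm{OPT}$. The subtree from Lemma 3 covers $\Omega(M/\ell)$ items, because distinct sets were assigned disjoint items. Define the *price* of a subtree as its cost divided by the number of items of $R$ it covers, or $\infty$ if it covers none.

▶ **Claim 4.** *In a tree of constant height $h$, we can find in polynomial time a rooted subtree whose price is at most $4^h$ times the minimum.*

Apply the claim to $\mathcal T$, and return the ancestors of the sets carried by the chosen leaves. The density is within $O(\ell^3\omega^{L+3}m^{\nu(1-\nu)+11\delta})$ of optimal. This proves both bounds, since $12\delta\le\varepsilon$ and $\nu=1/2$ is always allowed. ◀

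**Proof of Claim 4.** We use the recursive greedy method of Charikar et al. [2]. Height 0 is trivial. Otherwise, start with the root alone. In each round, call the algorithm on every child, with the items not yet covered, and add the returned subtree of least price. Stop when no new item can be covered, and output the best of the intermediate subtrees. There are at most $n+1$ rounds, so the running time is polynomial for constant $h$.

Suppose that an optimal subtree costs $C$ and covers $M$ items. While we have covered fewer than $M/2$ items, one of its branches has price at most $2C/M$ on the uncovered items. By induction, the subtree we add then has price at most $2\cdot4^{h-1}C/M$ on those items. When our coverage first reaches $M/2$, the root contributes at most $2C/M$ to the price. The total is at most $4^hC/M$. ◀

## 3 Analysis of the tree

We follow $S_0$ through nested candidate families $W$. At each depth we approximately maximize $|S\cap W|/|W|^s$, where $S$ is the current part of $S_0$, and $s$ rises from 0 to 1. Roughly, shrinking $W$ by a factor $x$ at exponent $s$ contributes $x^{s(1-s)}$ to the ratio. This is where the exponent $1/4$ comes from.

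**Proof of Lemma 3.** Let $K=\omega\xi^5$, and let $\tau$ be the least power of two with
$$\tau\ge K^{L+1}m^{\nu(1-\nu)+\delta}\,|\mathcal P[S_0]|/|S_0|.$$
Put $\kappa=8L\ell^2\omega^2\tau$. Since $K^{L+1}\le\omega^{L+1}m^{10\delta}$, it suffices to achieve cost $(L+1)\kappa|S_0|$. If $\tau>m$, we hang all of $S_0$ below a path of empty blocks. So assume that $\tau$ is a scale. From now on, $\theta$ ranges over the scales that are at least $\tau$. As $\tau\ge4L$, each $\theta/(4L)$ is also a scale.

For a collection $A=(A_\theta)$ of subfamilies of $\mathcal G$, and with the convention $0^0=1$, define
$$\operatorname{load}_s(W,S,A)=\max_\theta\ \frac1{\tau|S|}\sum_{v\in A_\theta}\Big(\frac{\tau\,d_\theta(v,W)}{\theta}\Big)^{s}.$$
The next claim lets us pass to a maximizing family with little increase in load. We prove it after the lemma.

▶ **Claim 5.** *Let $W\in\mathcal W_j$, $\varnothing\ne S\subseteq W$, $0<s\le1$ and $0<\lambda\le\delta^2$. Suppose that $\operatorname{load}_s(W,S,A)\le\Lambda$, where $\Lambda>0$. Then there are an integer $j'\in[j,j+1/\lambda]$, a family $W'\in\mathcal W_{j'}$ inside $W$, a nonempty $S'\subseteq S\cap W'$, and families $A'_\theta\subseteq A_\theta$, such that:*

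1. *$|Q_\theta(u)\cap(A_\theta\setminus A'_\theta)|\le\theta/(4L)$ for all $u\in S'$ and all $\theta$;*
2. *$\operatorname{load}_s(W',S',A')\le\omega\xi^2\Lambda$;*
3. *$|S'\cap W''|\le m^{\lambda h}|S'|(|W''|/|W'|)^s$ for all $h\ge0$ and all $W''\in\mathcal W_{j'+h}$ inside $W'$;*
4. *if $s=1$, then $S'=W'$.*

**States.** Write
$$\Phi_s(W,S)=\frac{(|W|/|S|)^s}{|W|^{\nu^2+\delta}\,|S|^{1-2\nu}}.$$
A *state* at the node $(B_1,\dots,B_i)$ consists of an integer $j\le\sum_{h=1}^i1/\lambda_h$, a family $W\in\mathcal W_j$, a nonempty $S\subseteq S_0\cap W$, and a collection $A$, such that:

- **(a)** $|Q_\theta(u)\setminus(A_\theta\cup B_1\cup\dots\cup B_i)|\le i\theta/(4L)$ for all $u\in S$ and all $\theta$;
- **(b)** $\operatorname{load}_{i\delta}(W,S,A)\le K^{i-L-1}\Phi_{i\delta}(W,S)$;
- **(c)** $|S\cap W'|\le m^{\lambda_ih}|S|(|W'|/|W|)^{i\delta}$ for all $h\ge0$ and all $W'\in\mathcal W_{j+h}$ inside $W$;
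- **(d)** if $i=L$, then $S=W$.

At the root, take $j=0$, $W=\mathcal G$, $S=S_0$ and $A_\theta=\mathcal P[S_0]$. Conditions (a) and (c) are immediate. Condition (b) follows from the choice of $\tau$, because $|\mathcal G|^{\nu^2+\delta}|S_0|^{1-2\nu}\le m^{\nu(1-\nu)+\delta}$.

We prove the following by downward induction on $i$; the case $i=0$ is the lemma.

> Below the node of a state at depth $i$, we can attach nodes of total cost at most $(L+1-i)\kappa|S|$ whose leaves carry at least $2^{i-L-1}|S|$ members of $S$.

**Depth $L$.** Here $S=W$, so $\Phi_1(W,S)\le1$. By (b), for every $\theta$,
$$\sum_{u\in S}|Q_\theta(u)\cap A_\theta|\le\theta|S|/K.$$
Since $4\ell/K\le1/2$, at least half of the members $u$ of $S$ satisfy $|Q_\theta(u)\cap A_\theta|<\theta/4$ for all $\theta$. Fix such a $u$. By (a), fewer than $\theta/2$ members of $Q_\theta(u)$ lie outside $B_1\cup\dots\cup B_L$.

Consider $v\preceq u$ with $|[v,u]|\ge\tau$, and choose $\theta$ with $\theta\le|[v,u]|<2\theta$. Every $z\in[v,u]$ satisfies both $z\in Q_\theta(u)$ and $v\in Q_\theta(z)$. By the first fact, one block $B_h$ contains at least $\theta/(2L)$ of these $z$. By the second, $v\in\overline{B_h}$.

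So the leaf of $u$ pays only for ancestors with $|[v,u]|<\tau$. It costs at most $\omega\tau\le\kappa$.

**Depth $i<L$.** Put $t=i\delta$ and $s=t+\delta$. Attach the child given by $B_{i+1}=B(W,\tau,|S|)$, which costs at most $\kappa|S|$ by (3). Delete $B_{i+1}$ from every $A_\theta$. Each remaining $v\in A_\theta$ has $\tau d_\theta(v,W)/\theta<|W|/|S|$. Hence every $\tilde S\subseteq S$ with $|\tilde S|\ge|S|/2$ satisfies
$$\operatorname{load}_s(W,\tilde S,A)\le2K^{i-L-1}\Phi_s(W,S).$$

Apply Claim 5 to $\tilde S$, with $\lambda=\lambda_{i+1}$. We show that its output is a state at the new node. Conditions (a), (c) and (d) follow from parts 1, 3 and 4.

For (b), let $x=|W|/|W'|\ge1$ and $y=|S|/|S'|$. Condition (c) for the old state, with $h=j'-j\le1/\lambda_{i+1}$, gives $1/y\le\xi x^{-t}$. Since $0\le s+1-2\nu\le2$,
$$\frac{\Phi_s(W,S)}{\Phi_s(W',S')}=x^{t-\nu^2}y^{-(s+1-2\nu)}\le\xi^2x^{-\nu^2-ts+2\nu t}\le\xi^2x^{-(t-\nu)^2}\le\xi^2 .$$
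By part 2, the new load is at most $2\omega\xi^4K^{i-L-1}\Phi_s(W',S')$. This gives (b), because $2\omega\xi^4\le K$.

Start with $\tilde S=S$. Repeatedly extract such an $S'$ and remove it from $\tilde S$, until less than half of $S$ remains. Each extraction starts from the same $W$ and $A$. The extracted families are disjoint and have total size at least $|S|/2$. Applying the induction hypothesis to each of them completes the proof. ◀

**Proof of Claim 5.** We first prune $S$ and $A$, and then choose $W'$.

**Pruning.** Start with $S^*=S$ and $A'=A$. For $Y\subseteq\mathcal G$, let
$$w_\theta(Y)=\sum_{v\in Y}\Big(\frac{\tau d_\theta(v,W)}\theta\Big)^s,\qquad g_\theta(Y)=\sum_{u\in S^*}\min\Big\{1,\frac{4L}{\theta}|Q_\theta(u)\cap Y|\Big\}.$$
While some $\theta$ and some $Y\subseteq A'_\theta$ violate
$$g_\theta(Y)\ge\frac{w_\theta(Y)}{2\ell\Lambda\tau}, \tag{4}$$
delete $Y$ from $A'_\theta$ and charge each $u\in S^*$ its term in $g_\theta(Y)$. Then delete from $S^*$ every set whose accumulated charge has reached 1.

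For each $\theta$ we have $w_\theta(A_\theta)\le\Lambda\tau|S|$, so the total charge is at most $|S|/2$. Thus $S^*$ stays nonempty. Every survivor has charge below 1, so part 1 holds for any $S'\subseteq S^*$. At the end, (4) holds for all $\theta$ and all $Y\subseteq A'_\theta$.

**Choosing $W'$.** Over integers $j'\ge j$ and nonempty $W'\in\mathcal W_{j'}$ inside $W$, maximize
$$m^{-\lambda(j'-j)}\,|S^*\cap W'|\,/\,|W'|^s,$$
and put $S'=S^*\cap W'$. A singleton from $S^*$ attains value 1, and the value is always at most $m^{1-\lambda(j'-j)}$. So the maximum exists, $S'$ is nonempty, $j'\le j+1/\lambda$, and part 4 holds. Maximality also gives
$$|S^*\cap W''|\le m^{\lambda h}|S'|\Big(\frac{|W''|}{|W'|}\Big)^s\quad\text{for all }W''\in\mathcal W_{j'+h}\text{ inside }W, \tag{5}$$
which implies part 3.

**The new load.** Fix $\theta,D,D'$, define $X$ and $\Gamma_\mu$ by (2), and let $Y=X\cap A'_\theta$. By (1), $|X|\le2\omega\theta|W'|/D'$. Therefore
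$$\frac{|\Gamma_\mu|}{|W'|}\le\frac{2D|X|}{\mu|W'|}\le\frac{4\omega\theta}{\mu}\cdot\frac D{D'}.$$
Each $\Gamma_\mu$ belongs to $\mathcal W_{j'+1}$, so (5) applies with $m^\lambda\le\xi$. A positive integer is at most the sum of the powers of two not exceeding it. Summing over scales $\mu\le\theta/(4L)$, and using $s\le1$, we get
$$g_\theta(Y)\le\sum_\mu\frac{4L\mu}{\theta}\,|S^*\cap\Gamma_\mu|\le16L\ell\omega\xi\,|S'|\,(D/D')^s .$$
On the other hand, (4) gives $g_\theta(Y)\ge|Y|(\tau D/\theta)^s/(2\ell\Lambda\tau)$. Together these yield
$$\sum_{v\in Y}\Big(\frac{\tau d_\theta(v,W')}{\theta}\Big)^s\le2|Y|\Big(\frac{\tau D'}{\theta}\Big)^s\le64L\ell^2\omega\xi\,\Lambda\tau|S'|.$$
The $\ell^2$ choices of $(D,D')$ account for every $v\in A'_\theta$ with $d_\theta(v,W')>0$. Since $64L\ell^4\le\xi$, part 2 follows. ◀

## 4 Hardness of approximation

The parameters of the previous two sections are not used here. We write *whp* for "with probability $1-o(1)$ as $N\to\infty$".

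▶ **Definition 6.** In $\mathrm{PDS}(N,k,\alpha,\beta)$, a fair coin selects one of two distributions, and we must identify it from a single sample. The first distribution is $G(N,N^{\alpha-1})$. The second is the union of $G(N,N^{\alpha-1})$ with an independent $G(k,k^{\beta-1})$, placed on $k$ uniformly chosen vertices.

▶ **Hypothesis 7** ($\mathrm{PDS}_\nu$). *For every $\gamma\in(0,1/2)$, no randomized polynomial-time algorithm solves $\mathrm{PDS}(N,\lceil N^\nu\rceil,1/2,1/2-\gamma)$ with constant positive advantage.*

The Planted Dense Subgraph Conjecture, as stated in [11] following [3], implies $\mathrm{PDS}_{1/2}$. This is the case from which [11, Lemma 7] is derived. That statement of the conjecture requires $k\ge\sqrt N$, so $\mathrm{PDS}_\nu$ for $\nu<1/2$ is an additional assumption. It lies in the regime proposed as hard by Bhaskara et al. [1]; see [7] for evidence from low-degree tests.

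▶ **Theorem 8.** *Let $c\ge4$ be an integer, let $\nu=2/c$, and assume $\mathrm{PDS}_\nu$. For every $\varepsilon>0$, no polynomial-time algorithm, even a randomized one with success probability $2/3$, approximates PCMSSC within $O(m^{\nu(1-\nu)-\varepsilon})$ or within $O(n^{1-\nu-\varepsilon})$. This holds on instances with $n\le m^\nu$, one item per set, and local width bounded by a constant depending on $c$ and $\varepsilon$.*

*In particular, $\mathrm{PDS}_{1/2}$ rules out $O(m^{1/4-\varepsilon})$ and $O(n^{1/2-\varepsilon})$.*

The reduction of [11] has a set for each edge of the input graph. Ours has a set for each copy of a long tube. For $c=4$, the random graph has about $N^2$ tubes, and the planted component holds nearly $N$ tubes on only $\sqrt N$ vertices. The main work is to show that, in the random graph, nearly $N$ tubes always span nearly $N$ vertices.

### 4.1 Tubes

The *tube* $H$ is the Cartesian product of the cycle $C_c$ with a path. Its copies of $C_c$ are *rings*, and its $c$ copies of the path are *columns*. If $H$ has $r$ vertices, then it has $2r-c$ edges, and its maximum degree is at most 4.

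A *copy* of a graph in $G$ is an injective homomorphism into $G$. For a subgraph $F$ of $H$, put
$$f(F)=v(F)-e(F)/2,$$
where $v(F)$ and $e(F)$ count vertices and edges. The expected number of copies of $F$ in $G(N,N^{-1/2})$ is at most $N^{f(F)}$. Note that $f(H)=c/2$.

▶ **Claim 9.** *Every nonempty subgraph $F$ of $H$ has $f(F)\ge1$. If $v(F)\ge c^2$, then $f(F)\ge c/2$.*

**Proof.** Write $2f(F)=(v(F)-e_{\rm ring}(F))+(v(F)-e_{\rm column}(F))$, splitting the edges by type. The second term is at least the number of columns that $F$ meets. The first is at least the number of rings that $F$ meets in a proper subset of their vertices.

If $F$ contains all vertices of some ring, then it meets all columns, and $2f(F)\ge c$. Otherwise, $2f(F)\ge\lceil v(F)/c\rceil+1$. ◀

▶ **Claim 10.** *Fix a tube $H$ and $\zeta>0$. Whp, $G\sim G(N,N^{-1/2})$ has the following two properties.*

1. *Each subgraph $F$ of $H$ has at most $N^{f(F)+\zeta}$ copies in $G$.*
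2. *Each injective placement of $c^2$ vertices of $H$ extends to at most $N^\zeta$ copies of $H$.*

**Proof.** Part 1 is Markov's inequality. For part 2, fix a placement, and let $Z$ count its extensions. For constant $q$, expand $\mathbf E[Z^q]$ as a sum over sequences of $q$ injections, chosen one at a time.

Let $F$ be the subgraph of $H$ induced by the vertices that the next injection sends to already used vertices of $G$. The vertices of the placement count as used, so $v(F)\ge c^2$. There are $O(1)$ choices for $F$ and its image, and at most $N^{r-v(F)}$ choices for the rest of the injection. Every edge outside $F$ maps to a pair that has not appeared before.

So each injection contributes a factor $O(N^{f(H)-f(F)})$, which is $O(1)$ by Claim 9. Hence $\Pr[Z>N^\zeta]=O(N^{-q\zeta})$. Take $q>(c^2+1)/\zeta$, and apply a union bound over the $O(N^{c^2})$ placements. ◀

### 4.2 Expansion of tubes in a random graph

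▶ **Lemma 11.** *For every $c\ge4$ and $\delta\in(0,1/4)$, there is a tube $H$ with the following property. Whp, in $G\sim G(N,N^{-1/2})$, every vertex set $T$ with $|T|\le N^{1-\delta}$ contains at most $|T|N^\delta$ copies of $H$.*

A direct union bound fails, because the copies inside $T$ may share edges. We separate the parts of $H$ that have few images from those that have many. The former can be described cheaply, and the latter supply independent random edges.

**Proof.** Put $\eta=\delta/(4c^2)$ and $M=\lceil(c+4)/\delta\rceil$. Define $a_0=0$ and
$$a_j=a_{j-1}+c^2(4a_{j-1}+M).$$
Choose a tube with $r>a_{\lceil1/\eta\rceil}$ vertices, and let $\zeta=\eta/(12r)$. Assume the conclusions of Claim 10, and let $N$ be large.

Suppose that the family $\mathcal C$ of copies inside some $T$ with $|T|\le N^{1-\delta}$ has size greater than $|T|N^\delta$. We extract a certificate from $\mathcal C$, and then show that whp no certificate exists.

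**Regularizing.** A *part* of $H$ is a vertex or an edge, so there are fewer than $3r$ parts. Images of edges are regarded as ordered pairs. For each copy in $\mathcal C$ and each part $x$, count the copies in $\mathcal C$ that agree with it on $x$, and round the count down to a power of two.

By pigeonhole, these rounded counts are the same throughout some $\mathcal C'\subseteq\mathcal C$ with $|\mathcal C'|\ge|\mathcal C|N^{-o(1)}$. Write the rounded count for $x$ as $|\mathcal C|/n_x$. Call an image of $x$ *recorded* if it occurs in $\mathcal C'$. Each recorded image of $x$ is then used by at least $|\mathcal C|/n_x$, and fewer than $2|\mathcal C|/n_x$, members of $\mathcal C$. This has three consequences.

- **(R1)** A part $x$ has at most $n_x$ recorded images.
- **(R2)** If $v$ is an endpoint of an edge $e$, then $n_v\le n_e$, and each recorded image of $v$ extends to at most $2n_e/n_v$ recorded images of $e$.
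- **(R3)** Each vertex $v$ has $1\le n_v\le2|T||\mathcal C|/|\mathcal C'|<N$.

**Choosing a threshold.** Let $V_j=\{v\in V(H):n_v<N^{j\eta}\}$. By (R3), $V_0$ is empty and $V_{\lceil1/\eta\rceil}=V(H)$. Take the least $j\ge1$ with $|V_j|\ge a_j$. Then $|V_{j-1}|\le a_{j-1}$, so
$$|V_j\setminus V_{j-1}|\ge c^2(4|V_{j-1}|+M). \tag{6}$$

Divide $[j\eta,(j+1)\eta]$ into $3r$ intervals of length $4\zeta$. One of them has no value $\log_Nn_x$ in its interior. Let $\mu$ be its midpoint, and let $t=\lceil N^\mu\rceil$. Call a part $x$ *shared* if $n_x<N^\mu$, and *private* otherwise. Then
$$n_x\le tN^{-\zeta}\ \text{ if $x$ is shared},\qquad n_x\ge tN^{\zeta}\ \text{ if $x$ is private}. \tag{7}$$
By (R2), the shared parts form a subgraph $H^*$ of $H$. It contains every vertex of $V_j$.

A map on a subgraph of $H^*$ is *consistent* if it is injective and sends each part to a recorded image of that part. Let $\mathcal I$ be the set of consistent maps on $H^*$.

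**Few consistent maps.** Let $F$ be a connected subgraph of $H^*-V_{j-1}$ with at most $c^2$ vertices. Its vertices have $n_v\ge N^{(j-1)\eta}$, and its edges have $n_e\le N^{(j+1)\eta}$. Place one vertex in $T$, and extend along a spanning tree using (R2). This shows that $F$ has at most
$$|T|(2N^{2\eta})^{c^2}=O(|T|N^{\delta/2}) \tag{8}$$
consistent maps.

If such an $F$ had exactly $c^2$ vertices, Claim 10 would give $|\mathcal C'|=O(|T|N^{\delta/2+\zeta})$. This contradicts $|\mathcal C'|\ge|T|N^{\delta-o(1)}$. Thus every component of $H^*-V_{j-1}$ has fewer than $c^2$ vertices.

By (6), there are at least $4|V_{j-1}|+M$ such components, and at most $4|V_{j-1}|$ of them have a neighbor in $V_{j-1}$. So we can choose $M$ of them that are components of $H^*$ itself. By (8) and Claim 9, each chosen component $F$ has
$$O(N^{1-\delta/2})\le O(N^{f(F)-\delta/2})$$
consistent maps. A consistent map on the remainder of $H^*$ is a copy of that remainder in $G$, and Claim 10 bounds the number of these. As $f$ is additive over components,
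$$|\mathcal I|\le O\big(N^{f(H^*)+\zeta-M\delta/2}\big)\le N^{f(H^*)-c/2-1}. \tag{9}$$

**Many disjoint extensions.** We now pick $t$ members of $\mathcal C'$ greedily, so that all images of private edges are distinct edges of $G$. At any stage, the copies already picked use fewer than $2rt$ edges. By (7), a given edge of $G$ is the image of a given private edge in at most $4|\mathcal C|/(tN^\zeta)$ copies. Hence at most $16r^2|\mathcal C|N^{-\zeta}<|\mathcal C'|$ copies are excluded, and the selection can continue.

**The union bound.** A *certificate* consists of the following.

- **(i)** An integer $t\ge1$, a subgraph $H^*$ of $H$, and a list of at most $tN^{-\zeta}$ images for each part of $H^*$. The set $\mathcal I$ of maps consistent with these lists must satisfy $|\mathcal I|\le N^{f(H^*)-c/2-1}$.
- **(ii)** A sequence of $t$ injections of $V(H)$, each extending a member of $\mathcal I$. The images of the edges outside $H^*$ must all be distinct edges of $G$.

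By (R1), (7), (9) and the greedy selection, we have constructed a certificate. Item (i) makes no reference to $G$. For fixed $t$ and $H^*$, the number of choices for it is at most
$$(N^2+1)^{3rtN^{-\zeta}}\le N^{t/2}.$$
For each choice, the probability that (ii) can be satisfied is at most
$$\Big(|\mathcal I|\;N^{r-v(H^*)}\;N^{-(e(H)-e(H^*))/2}\Big)^t=\Big(|\mathcal I|\,N^{c/2-f(H^*)}\Big)^t\le N^{-t}.$$
There are $O(1)$ choices of $H^*$. So a certificate exists with probability $O(\sum_{t\ge1}N^{-t/2})=o(1)$. ◀

### 4.3 The reduction

**Proof of Theorem 8.** We may assume that $\varepsilon<\nu(1-\nu)$. Let $\delta=\varepsilon/4$, and let $H$ be the tube from Lemma 11, with $r$ vertices. Set
$$\gamma=\frac{\delta}{4r},\qquad k=\lceil N^\nu\rceil,\qquad q=\lceil N^{1-2\delta}\rceil,\qquad \lambda=\lceil q/k\rceil .$$
For large $N$, we have $k\le q<N$. Given an input $G$ for $\mathrm{PDS}(N,k,1/2,1/2-\gamma)$, list all copies of $H$ in $G$. If there are more than $N^{c/2+\delta}$, answer "planted". Otherwise, build the following instance on the items $\{0,1,\dots,q\}$.

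- For each vertex $v$, create a chain of $\lambda$ *vertex sets*, each equal to $\{0\}$.
- For each copy of $H$, create a *tube set* containing one item, drawn independently and uniformly from $\{1,\dots,q\}$. It is preceded by the chains of the copy's $r$ vertices.
- Add unconstrained sets $\{0\}$ until there are $m=\lceil2N^{c/2+\delta}\rceil$ sets.

The padding is possible because $\lambda N\le N^2\le N^{c/2}$. The local width is at most $r$, and $n=q+1\le N\le m^\nu$.

If some item belongs to no set, answer "not planted". Otherwise, run the supposed approximation algorithm. Answer "planted" exactly when it returns a feasible order of cost less than
$$C=\frac{q^2N^{1-3\delta}}{4k}.$$

**Planted component.** Let $Z$ count the copies of $H$ in the planted graph $G(k,k^{-1/2-\gamma})$. Since $\gamma e(H)\le\delta/2$,
$$\mathbf E[Z]=\Theta\big(k^{c/2-\gamma e(H)}\big)=\Omega(N^{1-\delta/2}).$$
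Group pairs of copies by their common subgraph, as in the standard variance calculation [9, Chapter 3]. This gives
$$\frac{\operatorname{Var}[Z]}{\mathbf E[Z]^2}=O\Big(\sum_{F\subseteq H,\ e(F)>0}k^{-f(F)+\gamma e(F)}\Big)=O(k^{-1/2}),$$
by Claim 9. So $Z\ge N^{1-\delta}$ whp.

If we have already answered "planted", we are correct. Otherwise, the planted tube sets cover all of $\{1,\dots,q\}$, except with probability at most $q\exp(-N^{1-\delta}/q)=o(1)$. Schedule the chains of the planted vertices first, and then one planted tube set for each item. All items are covered within $\lambda k+q\le3q$ steps, so the optimum is at most $6q^2$.

We have $C/(6q^2)=\Omega(N^{1-\nu-3\delta})$. The two approximation factors satisfy
$$m^{\nu(1-\nu)-\varepsilon}=O\big(N^{1-\nu+\delta/4-2\varepsilon}\big),\qquad n^{1-\nu-\varepsilon}\le N^{1-\nu-4\delta}.$$
Both are $o(N^{1-\nu-3\delta})$. Hence we answer "planted" with probability at least $2/3-o(1)$.

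**No planted component.** By Markov's inequality, whp there are at most $N^{c/2+\delta}$ copies of $H$. Whp the conclusion of Lemma 11 also holds. Take any feasible order, and consider its shortest prefix that covers at least $q/2$ nonzero items.

This prefix contains at least $q/2$ tube sets. Let $T$ be the set of vertices of the corresponding copies. Either $|T|>N^{1-\delta}$, or Lemma 11 gives $|T|N^\delta\ge q/2$. In both cases, $|T|\ge N^{1-3\delta}/2$.

The prefix contains the chain of every vertex in $T$, so its length is at least $\lambda|T|\ge qN^{1-3\delta}/(2k)$. Each set holds one item, so at least $q/2$ items pay at least this length. Every feasible order therefore costs at least $C$, and whp we answer "not planted".

The test runs in polynomial time and has constant advantage, contradicting $\mathrm{PDS}_\nu$. ◀

The same proof works if each chain is replaced by an antichain of $\lambda$ sets. So the lower bounds also hold for precedence graphs with just two levels, although the local width is then unbounded.

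## 5 Related work

The closest lower bounds are for Min $k$-Union, by Chlamtáč, Dinitz and Makarychev [5], and for Red-Blue Set Cover, by Chlamtáč, Makarychev and Vakilian [6]. Both have exponent $1/4$, and both assume a Dense versus Random conjecture for *hypergraphs*. Theorem 8 reaches that exponent for PCMSSC from the conjecture for ordinary graphs, at the single background density $N^{-1/2}$. Lemma 11 is what makes this possible.

Several ingredients of our reduction are borrowed. Repeated vertex sets and the dummy item come from [11], and assigning random items to sets appears in [6] and, in another form, in [11]. Manurangsi, Rubinstein and Schramm [10] use copies of small subgraphs as hyperedges, in a reduction from planted clique. Claim 10 is an extension count of the kind studied by Spencer [13].

On the algorithmic side, [5] gives an $O(m^{1/4+\varepsilon})$-approximation for Min $k$-Union, where every chosen set contributes equally to the requirement. In MDPCS, contributions overlap. Paying for high-degree elements in advance, growing candidate families through neighborhoods, and pruning with a bounded number of exceptions all have precursors in [5]. Our nested maximizers are in the spirit of Sidney's decomposition [12], which also underlies the scheduling algorithm of Chekuri and Motwani [4]. For out-forests, the case $\omega=1$, logarithmic guarantees are known [14], and these are much stronger than Theorem 2.

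For arbitrary precedence graphs, MDPCS is a ratio version of Partial Red-Blue Set Cover, with ancestors as the red elements. The algorithm of [6] for that problem therefore gives ratio $m^{1/3}$, up to factors polylogarithmic in $m$ and $n$. We leave open whether the exponent $1/4$ can be attained without a bound on the local width.

## References

1. A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In *STOC*, 2010.
2. M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li. Approximation algorithms for directed Steiner problems. *Journal of Algorithms*, 33:73–91, 1999.
3. M. Charikar, Y. Naamad, and A. Wirth. On approximating target set selection. In *APPROX*, 2016.
4. C. Chekuri and R. Motwani. Precedence constrained scheduling to minimize sum of weighted completion times on a single machine. *Discrete Applied Mathematics*, 98:29–38, 1999.
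5. E. Chlamtáč, M. Dinitz, and Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. In *SODA*, 2017. arXiv:1611.07866.
6. E. Chlamtáč, Y. Makarychev, and A. Vakilian. Approximating Red-Blue Set Cover and Minimum Monotone Satisfying Assignment. In *APPROX*, 2023. arXiv:2302.00213.
7. A. Dhawan, C. Mao, and A. S. Wein. Detection of dense subhypergraphs by low-degree polynomials. Preprint, 2023.
8. U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40:219–234, 2004.
9. S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.
10. P. Manurangsi, A. Rubinstein, and T. Schramm. The strongish planted clique hypothesis and its consequences. In *ITCS*, 2021. arXiv:2011.05555.
11. J. McClintock, J. Mestre, and A. Wirth. Precedence-constrained min sum set cover. In *ISAAC*, article 55, 2017.
12. J. B. Sidney. Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research*, 23:283–298, 1975.
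13. J. Spencer. Counting extensions. *Journal of Combinatorial Theory, Series A*, 55:247–255, 1990.
14. M. Szyfelbein and D. Dereniowski. Precedence-constrained decision trees and coverings. arXiv:2602.21312, 2026.
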